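# Approximating Probability Distributions under Weight Decay: Sharp Rates in the Latent Dimension and the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ReLU generators of depth $D$ and arbitrary width under the weight decay constraint $\sum_i\|\mathbf W_i\|_F^2\le\Gamma$. We ask how large $\Gamma$ must be to approximate every distribution on $[0,1]^d$ within Wasserstein distance $\varepsilon$ from an $r$-dimensional Gaussian or uniform source. For $d\ge5$ and $r\ge3$ the answer is, up to logarithmic factors,
$$
\Gamma^2=\varepsilon^{-(d-2+3d/r)}\quad(D=2),\qquad 
\Gamma^D=\varepsilon^{-(d-2+12d/(r(r+3)))}\quad(D\ge3).
$$
Thus every additional latent dimension strictly improves the rate, at every depth, even when $r$ is far larger than $d$. The lower bound rests on a new entropy estimate: under weight decay, the metric entropy exponent of ReLU networks grows from one hidden layer to two and then stays constant. A generalization bound for Wasserstein GANs follows.

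## 1. Introduction

A generator transforms an $r$-dimensional source distribution into a $d$-dimensional one. When generators are measured by their size, the latent dimension $r$ appears to matter little. Bailey and Telgarsky [1] and Perekrestenko et al. [17] generated high-dimensional distributions from low-dimensional noise by space-filling constructions. Yang et al. [21] obtained the Wasserstein error $O((W^2D)^{-1/d})$ with width $W$, depth $D$ and $r=1$, placing no restriction on the weights.

Gao, Ng and Zhou [7] used this rate in a generalization bound for Wasserstein GANs (WGANs) with $L$-Lipschitz generators. They observed that the $L_2$ regularization $\sum_i\|\mathbf W_i\|_F^2\le\Gamma$ gives $L\le(\Gamma/D)^{D/2}$, but that it may destroy the approximation property they assume. Separately, they left open whether $r>1$ improves approximation. In their main bound, a larger $r$ only worsens the term $Lm^{-1/r}$, where $m$ is the number of latent samples. Together, the two remarks suggest a question:

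*What is the smallest weight decay budget that suffices for accuracy $\varepsilon$, and at which latent dimension does further noise stop reducing it?*

One might expect saturation at $r=d$, where transport maps between densities become available. We show that for $d\ge5$ there is no saturation.

Lee et al. [10] approximated pushforwards under compositions of Barron functions, and Dogariu and Bruna [5] studied transport measured in Barron norms. Stéphanovitch et al. [20] analyzed optimal Lipschitz generators with $r=1$, and Salmona et al. [18] showed that multimodal targets force large Lipschitz constants. For functions, Siegel and Xu [19] found the entropy exponent $2r/(r+3)$ of norm-bounded networks with one hidden layer. For deeper networks, the Rademacher bounds of [8, 14] give the exponent $2$ through Sudakov's inequality; see [13] for related deep variation spaces. That exponent cannot detect the role of $r$. Table 1 compares the approximation results.

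**Table 1.** Approximation of an arbitrary distribution on $[0,1]^d$. In the last two rows $d\ge5$, and logarithmic factors are omitted.

| Method | Constraint | Result |
|---|---|---|
| Yang et al. [21] | width and depth, $r=1$ | error $O((W^2D)^{-1/d})$ |
| Gao et al. [7] | also $L$-Lipschitz, any $r$ | the same error, by assumption |
| Theorem 3.1(a) | weight decay, $D=2$, any $r$ | $\Gamma^2=\varepsilon^{-(d-2+3d/r)}$ is necessary and sufficient |
| Theorem 3.1(b) | weight decay, $D\ge3$, $r\ge3$ | $\Gamma^D=\varepsilon^{-(d-2+12d/(r(r+3)))}$ is necessary and sufficient |

### 1.1. Our contributions

(i) We determine the optimal budget up to logarithmic factors (Theorem 3.1). No regularity of the target is assumed.

(ii) We show that for $r\ge3$, networks with bounded Frobenius norms and any fixed depth $D\ge3$ have entropy exponent $2r(r+3)/(r^2+3r+12)$ (Theorem 3.4 and Remark 3.7). To our knowledge, the exact exponent had been published only for $D=2$.

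(iii) We deduce a WGAN bound in which the sufficient number of latent samples has an exponent that decreases with $r$ (Corollary 3.8).

Section 2 contains the preliminaries, Section 3 the results and their proofs, and Section 4 the remaining questions.

## 2. Background and preliminaries

### 2.1. Notation

The source $\pi$ is either $\mathcal N(0,I_r)$ or the uniform distribution on $\Omega=[0,1]^r$. The target $\nu$ is a probability distribution on $[0,1]^d$, with $d\ge2$. We write $g_\#\pi$ for the law of $g(Z)$ when $Z\sim\pi$, $|\cdot|$ for the Euclidean norm, and $\sigma(t)=\max(t,0)$. Norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ of functions refer to Lebesgue measure on $\Omega$.

Constants in $C$, $\lesssim$ and $O(\cdot)$ may depend on $d,r,D$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(1/\varepsilon)$, and $\varepsilon$ is always sufficiently small. Two exponents are used throughout:
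$$
p=\frac{2r}{r+3},\qquad \frac1q=\frac12+\frac{2-p}{r}=\frac12+\frac6{r(r+3)}. \tag{2.1}
$$
For $r\ge3$ we have $1\le p<q<2$.

### 2.2. Wasserstein distance and the source distribution

The distance $\mathrm{Wass}_1(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over couplings of $\mu$ and $\nu$. Equivalently, it is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$.

Both sources reduce to distributions on $\Omega$. Put $R=\log(1/\varepsilon)$. For the Gaussian source, let $A(z)=R(2z-\mathbf 1)$, and let $\pi_0$ be the law of $A^{-1}(Z)$ conditioned on $Z\in A(\Omega)$. For the uniform source, let $A$ be the identity and $\pi_0=\pi$. In both cases $\pi_0$ has a positive density bounded by $CR^r$.

Resampling $Z$ when it falls outside $A(\Omega)$ shows that $\mathrm{Wass}_1(\pi,A_\#\pi_0)$ decays faster than every power of $\varepsilon$. Hence
$$
\mathrm{Wass}_1\big(g_\#\pi,(g\circ A)_\#\pi_0\big)\le\varepsilon\quad\text{whenever }\mathrm{Lip}(g)\le\varepsilon^{-3d}. \tag{2.2}
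$$

### 2.3. Generators with weight decay

Let $\mathcal G_D(\Gamma)$ consist of the networks
$$
g(z)=\mathbf W_D\,\sigma(\cdots\sigma(\mathbf W_1z+\mathbf b_1)\cdots)+\mathbf b_D,\qquad\sum_{i=1}^D\|\mathbf W_i\|_F^2\le\Gamma,
$$
with arbitrary finite widths and arbitrary biases. The quantity of interest is
$$
\Gamma_D(\varepsilon)=\inf\{\Gamma:\text{ every }\nu\text{ admits }g\in\mathcal G_D(\Gamma)\text{ with }\mathrm{Wass}_1(g_\#\pi,\nu)\le\varepsilon\}.
$$

We call $\prod_i\|\mathbf W_i\|_F$ the *cost* of a network. It bounds the Lipschitz constant. By homogeneity and the AM–GM inequality [14], $\mathcal G_D(\Gamma)$ is exactly the set of functions computed with cost at most
$$
P=(\Gamma/D)^{D/2}. \tag{2.3}
$$
For $f$ on $\Omega$, let $\mathcal P_D(f)$ be the infimum of those $P$ for which $f$ is a uniform limit on $\Omega$ of depth-$D$ networks of cost at most $P$.

Budgets add when networks run in parallel. Also, appending $\sigma(\cdot+b)-b$ with $b$ large does not change a network on $\Omega$. Therefore
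$$
\mathcal P_D\Big(\sum_if_i\Big)^{2/D}\le\sum_i\mathcal P_D(f_i)^{2/D},\qquad \mathcal P_{D+1}(f)\le\sqrt d\,\mathcal P_D(f). \tag{2.4}
$$

The next lemma is the Radon transform representation of [16, 11], with an angular weight added.

**Lemma 2.1 (Ridge representation).** *Let $f\in C_c^\infty(\mathbb R^r)$ be real and let $I=[-2\sqrt r,2\sqrt r]$. There is a continuous function $a$ on $S^{r-1}\times I$ such that*
$$
f(z)=\iint a(\theta,b)\,\sigma(\theta\cdot z-b)\,db\,d\theta\qquad(|z|\le\sqrt r)
$$
*and, for every even $w\ge0$ on $S^{r-1}$,*
$$
\iint w(\theta)a(\theta,b)^2\,db\,d\theta\lesssim\int w(\xi/|\xi|)(1+|\xi|)^{r+3}|\hat f(\xi)|^2\,d\xi. \tag{2.5}
$$
*Moreover, $\mathcal P_2(f)\le\iint|a|$.*

*Proof.* Fourier inversion in polar coordinates gives $f(z)=\int F_\theta(\theta\cdot z)\,d\theta$, where
$$
F_\theta(t)=c_r\int_{\mathbb R}\hat f(s\theta)|s|^{r-1}e^{ist}\,ds .
$$
Fix a smooth cutoff $\zeta$ supported in $I$ and equal to $1$ on $[-\sqrt r,\sqrt r]$. Put $a(\theta,\cdot)=(\zeta F_\theta)''$. Two integrations by parts give the representation. By Plancherel's theorem,
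$$
\int a(\theta,b)^2\,db\lesssim\int(1+|s|)^4|s|^{2r-2}|\hat f(s\theta)|^2\,ds,
$$
and integration against $w$ gives (2.5). For the last claim, take Riemann sums $\sum\alpha_l\sigma(\theta_l\cdot z-b_l)$ and give unit $l$ incoming and outgoing weights of norm $|\alpha_l|^{1/2}$. ∎

Under weight decay, all units of a layer draw on one Hilbert space of functions, a viewpoint developed in [3]. For a compactly supported probability measure $\mu$ on $S^{r-1}\times\mathbb R$, define
$$
\|u\|_\mu=\inf\Big\{\|a\|_{L^2(\mu)}:\ u(z)=\text{const}+\int a(\theta,b)\sigma(\theta\cdot z-b)\,d\mu\ \text{ on }\Omega\Big\}.
$$

**Lemma 2.2 (Sharing the first layer).** *For any such $\mu$ and any finite sum,*
$$
\mathcal P_3\Big(\sum_i\alpha_i\sigma(u_i)\Big)\le\sum_i|\alpha_i|\,\|u_i\|_\mu .
$$

*Proof.* Let $a_i$ represent $u_i$. Cut the support of $\mu$ into small sets, collapse each set to a point, and replace $a_i$ by its mean on each set. This changes $u_i$ by a uniformly small amount and does not increase $\|a_i\|_{L^2(\mu)}$. We may therefore assume $\mu=\sum_l\mu_l\delta_{(\theta_l,b_l)}$.

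The layer $h_l=\sigma(\sqrt{\mu_l}(\theta_l\cdot z-b_l))$ has Frobenius norm $1$, and $u_i=v_i\cdot h+c_i$ with $|v_i|=\|a_i\|_{L^2(\mu)}$. Rescale unit $i$ of the second layer so that its incoming and outgoing weights both have norm $(|\alpha_i||v_i|)^{1/2}$. ∎

## 3. Approximation analysis for generators with weight decay

### 3.1. The optimal budget

**Theorem 3.1 (Sharp weight decay budget).** *Let $d\ge2$.*

*(a) If $d(r+3)\ge5r$, which holds for all $r$ when $d\ge5$, then*
$$
\Gamma_2(\varepsilon)=\widetilde\Theta\Big(\varepsilon^{-\frac12\left(d-2+\frac{3d}r\right)}\Big).
$$

*(b) If $D\ge3$ and $r\ge3$, then*
$$
\Gamma_D(\varepsilon)=\widetilde\Theta\Big(\varepsilon^{-\frac1D\max\left\{2,\ d-2+\frac{12d}{r(r+3)}\right\}}\Big).
$$

By (2.3), the theorem says that the optimal cost is $\varepsilon^{1-d/p}$ in (a) and $\varepsilon^{-1}+\varepsilon^{1-d/q}$ in (b), up to logarithms.

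Sketch of proof: We write a transport map as a sum of step functions on dyadic grids in the latent space, and we approximate each step function at low cost. Conversely, there are $\exp(c\varepsilon^{-d})$ well-separated targets, so the generator class must have large entropy. The details are in Sections 3.2–3.4. The formulas have three consequences.

- For $d\ge5$, the exponent is strictly decreasing in $r$ at every depth. For $D\ge3$ this also holds when $d=4$. Nothing special happens at $r=d$.
- For $D\ge3$ and $d\le3$, the exponent does saturate. It equals $2/D$ for $r\ge3$ when $d=2$, and for $r\ge5$ when $d=3$.
- A second hidden layer reduces the penalty for a finite latent dimension from order $d/r$ to order $d/r^2$. Further layers affect the exponent only through the rescaling (2.3).

### 3.2. Construction of the generators

A *step function of resolution $N$* is a function $u=\sum_kc_k\mathbf 1_{Q_k}$, where $N$ is a power of $2$ and $Q_k=(k+[0,1)^r)/N$ for $k\in\{0,\dots,N-1\}^r$.

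**Lemma 3.2 (Dyadic transport maps).** *For every $\nu$ there are step functions $T_j:\Omega\to[0,1]^d$ of resolution $2^j$, $j\ge0$, such that*
$$
\|T_{j+1}-T_j\|_2\lesssim2^{-jr/d},\qquad \mathrm{Wass}_1((T_j)_\#\pi_0,\nu)\lesssim R^r2^{-jr/d}.
$$

*Proof.* The Hilbert curve is a surjection $\gamma:[0,1]\to[0,1]^d$ with $|\gamma(s)-\gamma(t)|\le C|s-t|^{1/d}$. Push $\nu$ forward by the Borel map $x\mapsto\min\gamma^{-1}(x)$, and let $F$ be the quantile function of the result. Then $\gamma\circ F$ sends the uniform distribution on $(0,1]$ to $\nu$.

Assign to each dyadic cube $Q$ a half-open interval $I_Q\subset(0,1]$ of length $\pi_0(Q)$, so that the intervals of the children of $Q$ partition $I_Q$. Let $\Delta_Q=\operatorname{diam}\gamma(F(I_Q))$. Since $F$ is monotone, the cubes of side $2^{-j}$ satisfy $\sum_Q\Delta_Q^d\le C$. Jensen's inequality gives
$$
2^{-jr}\sum_Q\Delta_Q^2\lesssim2^{-2jr/d}.
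$$
On each such $Q$, let $T_j$ equal a point of $\gamma(F(I_Q))$. Then $|T_{j+1}-T_j|\le\Delta_Q$ on $Q$, and the Wasserstein distance is at most $\sum_Q\pi_0(Q)\Delta_Q$. Both bounds follow. ∎

These maps are discontinuous, and coarse jumps must be reproduced sharply. It is therefore important that the power of the sharpness parameter $\lambda$ below does not grow with $r$.

**Proposition 3.3 (Cost of step functions).** *Let $u$ be a real step function of resolution $N$, and let $\lambda\ge2$. There are $f_2,f_3$ with $\|u-f_i\|_1\lesssim\|u\|_1/\lambda$ such that*
$$
\mathcal P_2(f_2)\lesssim\|u\|_2\,N^{(r+3)/2}\lambda^{3/2}\log^r\lambda \tag{3.1}
$$
*and, for every power of two $M\in[1,N]$,*
$$
\mathcal P_3(f_3)\lesssim N^{r/2}\Big(\|u\|_2M^{3/2}+\|u\|_\infty M^{-r/2}N^2\lambda\log^{r/2}(2N)\Big). \tag{3.2}
$$

*Proof of (3.1).* Extend $u$ by zero, and let $f_2$ be its convolution with a fixed smooth mollifier $\varphi$ rescaled to radius $1/(N\lambda)$. The $L^1$ bound follows cube by cube.

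Let $S(y)=\sum_kc_ke^{-ik\cdot y}$. The mean of $|S|^2$ over a period cell is $N^r\|u\|_2^2$, and
$$
|\hat f_2(Ny)|\lesssim N^{-r}|S(y)|\,|\hat\varphi(y/\lambda)|\prod_i(1+|y_i|)^{-1}.
$$
We apply (2.5) with $w(\theta)=\prod_i(\lambda^{-1}+|\theta_i|)$. For $\theta=y/|y|$ we have $(\lambda^{-1}+|\theta_i|)(1+|y|)\le2+|y|/\lambda+|y_i|$, so
$$
w(\theta)(1+N|y|)^{r+3}\lesssim N^{r+3}\lambda^3(1+|y|/\lambda)^{r+3}\prod_i(1+|y_i|).
$$
Since $\hat\varphi$ decays rapidly,
$$
\iint wa^2\lesssim N^3\lambda^3\int|S(y)|^2\prod_i\frac1{(1+|y_i|)(1+|y_i|/\lambda)}\,dy\lesssim N^{r+3}\lambda^3\|u\|_2^2\log^r\lambda .
$$
The last step sums over the period cells of $S$.

We also have $\int w^{-1}d\theta\lesssim\log^{r-1}\lambda$. To see this, use the other $r-1$ coordinates as a chart on each region $|\theta_i|\ge r^{-1/2}$. The Cauchy–Schwarz inequality now bounds $\iint|a|$ and gives (3.1).

*Proof of (3.2).* The idea is to store the coefficients in a slowly varying function and to multiply it by oscillating functions of one variable.

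Let $\vartheta$ be the trapezoid function that vanishes outside $[0,1]$ and equals $1$ on $[1/\lambda,1-1/\lambda]$. Put
$$
\Theta_k(z)=\prod_i\vartheta(Nz_i-k_i),\qquad f_3=\sum_kc_k\Theta_k .
$$
Then $\|u-f_3\|_1\le2r\|u\|_1/\lambda$.

Take independent uniform signs $\omega_{i,l}$ for $1\le i\le r$ and $0\le l<N$. The products $\omega_k=\prod_i\omega_{i,k_i}$ are orthonormal. For each dyadic cube $Q$ of side $1/M$, let $\psi_Q$ be a translated and rescaled copy of a fixed smooth bump, equal to $1$ on $Q$ and supported in the concentric cube $3Q$. Define
$$
\chi_i(z)=\sum_l\omega_{i,l}\vartheta(Nz_i-l),\qquad S_Q=\sum_{Q_k\subset Q}c_k\omega_k,\qquad s=\sum_QS_Q\psi_Q .
$$
Since $\prod_i\chi_i=\sum_k\omega_k\Theta_k$, orthonormality gives the exact identity
$$
f_3=\mathbb E\,[\,s\,\chi_1\cdots\chi_r\,]. \tag{3.3}
$$

Each $\chi_i$ is a combination of $4N$ units $\sigma(z_i-b)$, with coefficients of size $N\lambda$ and knots that do not depend on the signs. Let $\mu$ spread mass $1/2$ equally over these $4rN$ units and mass $1/2$ uniformly over $S^{r-1}\times I$. Then $\|\chi_i\|_\mu\lesssim N^2\lambda$. Lemma 2.1 with $w=1$ gives
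$$
\mathbb E\|s\|_\mu^2\lesssim\sum_Q\mathbb E S_Q^2\,\|\psi_Q\|^2_{H^{(r+3)/2}}\lesssim N^r\|u\|_2^2M^3. \tag{3.4}
$$
A polynomial $X$ of degree $r$ in independent signs satisfies $\|X\|_{L^t}\le(t-1)^{r/2}\|X\|_{L^2}$ for $t\ge2$ [15, Theorem 9.21]. Taking $t=2+r\log M$ gives
$$
\mathbb E\|s\|_\infty\lesssim\mathbb E\max_Q|S_Q|\lesssim\|u\|_\infty(N/M)^{r/2}\log^{r/2}(2N). \tag{3.5}
$$

By Lemma 2.1 in dimension $r+1$, the product $x_0x_1\cdots x_r$ is a uniform limit on $[-1,1]^{r+1}$ of finite sums $\sum_l\alpha_l\sigma(\theta_l\cdot x-b_l)$ with $|\theta_l|=1$ and $\sum|\alpha_l|\le C$. For $s\ne0$, substitute $x=(s/\|s\|_\infty,\chi_1,\dots,\chi_r)$ and multiply by $\|s\|_\infty$. The expectation in (3.3) is a finite sum, and the same $\mu$ serves for all its terms. Lemma 2.2 therefore gives
$$
\mathcal P_3(f_3)\lesssim\mathbb E\big[\|s\|_\mu+\|s\|_\infty N^2\lambda\big].
$$
Together with (3.4) and (3.5), this proves (3.2). ∎

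*Proof of the upper bounds in Theorem 3.1.* Let $J$ be the least integer with $2^{-Jr/d}\le\varepsilon$, and write
$$
T_J=T_0+\sum_{j=1}^J(T_j-T_{j-1}),
$$
where $T_0$ is constant. Split each coordinate of each increment according to the dyadic size of its values, and discard values smaller than $\varepsilon$ in modulus. This leaves $O(\log^2(1/\varepsilon))$ step functions. Each such $u$, of resolution $N\le2^J$, satisfies
$$
\|u\|_2\lesssim\beta:=N^{-r/d},\qquad\|u\|_\infty\|u\|_1\le2\|u\|_2^2 .
$$
Discard $u$ if $\|u\|_1\le\varepsilon$. Otherwise apply Proposition 3.3 with $\lambda=2\|u\|_1/\varepsilon$, which gives $L^1$ error $O(\varepsilon)$.

At depth $2$, the cost is $\widetilde O\big(\beta N^{(r+3)/2}(\beta/\varepsilon)^{3/2}\big)$. This is a monomial in $N$, so it is largest at $N=1$ or at $N=2^J\asymp\varepsilon^{-d/r}$. It is therefore $\widetilde O(\varepsilon^{-3/2}+\varepsilon^{1-d/p})$. The second term dominates when $d(r+3)\ge5r$.

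At depth $3$, put $X=N^2\beta/\varepsilon\gtrsim1$. The cost is $\widetilde O\big(\beta N^{r/2}(M^{3/2}+M^{-r/2}X)\big)$. Choosing $M\asymp\min\{N,X^{2/(r+3)}\}$ gives
$$
\widetilde O\big(\beta N^{r/2}X^{3/(r+3)}+\beta X\big).
$$
Both terms are monomials in $N$. At $N=1$ they are $O(\varepsilon^{-1})$. At $N=2^J$ they are $O(\varepsilon N^{r/q})=O(\varepsilon^{1-d/q})$, because $r/q=r/2+6/(r+3)\ge2$.

By (2.4), summing the pieces and padding the depth multiply the cost by a power of $\log(1/\varepsilon)$. We obtain a network $f$ with $\|f-T_J\|_1=\widetilde O(\varepsilon)$. Lemma 3.2, the density bound for $\pi_0$, and (2.2) show that $g=f\circ A^{-1}$ has Wasserstein error $\widetilde O(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/\log^C(1/\varepsilon)$ completes the proof. ∎

### 3.3. Metric entropy under weight decay

A *feature map of level $j$* is given by $h_0(z)=z$ and $h_j=\sigma(\mathbf W_jh_{j-1}+\mathbf b_j)$, with all Frobenius norms at most $1$. Let $\mathcal U_j^K$ be the set of tuples $u=(u_1,\dots,u_K)$ on $\Omega$ of the form
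$$
u_k=v_k\cdot h_j+c_k,\qquad|v_k|\le1,\qquad|u_k(0)|\le\sqrt r,
$$
with **one common** feature map $h_j$. Each $u_k$ is 1-Lipschitz and bounded by $2\sqrt r$. We regard a tuple as a function on $\{1,\dots,K\}\times\Omega$ and take its norms with respect to the uniform probability measure.

**Theorem 3.4 (Entropy at every depth).** *Fix $K$ and $j$, and let $0<\eta<1/2$. The logarithm of the $L^2$ covering number of $\mathcal U_j^K$ at radius $\eta$ is at most*
$$
C\eta^{-p}\log(1/\eta)\quad\text{if }j=1,\qquad C\eta^{-q}\log^C(1/\eta)\quad\text{if }j\ge2\text{ and }r\ge3,
$$
*where $C=C(r,j,K)$.*

The case $j=1$ is due to Siegel and Xu [19], who prove it without the logarithm.

Sketch of proof: Low frequencies are recorded on a grid. For the high frequencies we repeatedly halve the last hidden layer, and we describe longer lists of units less accurately. This combines Maurey's sampling argument, in the multiscale spirit of [2], with halving as in [12]. Layerwise randomized descriptions also appear in [4]. The new ingredient is an induction on tuples with two error norms, which closes without loss in the exponent.

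We first unfold one layer. Every $f\in\mathcal U_{j+1}^K$ can be written on $\Omega$ as
$$
f=c+\sum_i\lambda_i\,a_i\,\sigma(u_i),\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad a_i\in\mathbb R^K,\quad|a_i|^2\le K, \tag{3.6}
$$
where every list of $B$ of the functions $u_i$, with repetitions allowed, belongs to $\mathcal U_j^B$.

Indeed, let $w_i$ be the rows of $\mathbf W_{j+1}$, and let $V_i$ be the columns of the matrix with rows $v_k$. Then $\sum_i|V_i||w_i|\le\sqrt K$ by Cauchy–Schwarz, and we normalize the nonzero $w_i$. If $|u_i(0)|>\sqrt r$, we shift the bias until $|u_i(0)|=\sqrt r$. This changes $\sigma(u_i)$ on $\Omega$ only by a constant.

Let $\mathcal C$ be the set of restrictions to $\Omega$ of differences $\phi-\psi$ of convex 1-Lipschitz functions on $\mathbb R^r$. It is closed under adding constants and under absolutely convex combinations. It is also closed under $\sigma$, since $\sigma(\phi-\psi)=\max(\phi,\psi)-\psi$. By (3.6) with $K=1$, both $u$ and $\sigma(u)$ lie in $\mathcal C$ for every $u\in\mathcal U_j^1$.

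For $1/\rho\in\mathbb N$, let $\Pi$ be the orthogonal projection onto functions that are affine on each cube of the grid of side $\rho$. Put $H=\mathrm{Id}-\Pi$. By scaling, both operators are bounded on $L^1$, $L^2$ and $L^\infty$, uniformly in $\rho$. They act on tuples coordinatewise.

**Lemma 3.5 (High frequencies).** *For $\phi\in\mathcal C$ we have $\|H\phi\|_\infty\lesssim\rho$ and $\|H\phi\|_1\lesssim\rho^2$.*

*Proof.* The first bound follows from Lipschitz continuity. For the second, we may assume by linearity and mollification that $\phi$ is smooth, convex and 1-Lipschitz. Applying Poincaré's inequality twice on each cube gives
$$
\|H\phi\|_1\lesssim\rho^2\int_\Omega\|\nabla^2\phi\|_F\le\rho^2\int_\Omega\Delta\phi\le2r\rho^2,
$$
where the last step is the divergence theorem. ∎

**Lemma 3.6 (A fixed list of units).** *Fix $\phi_1,\dots,\phi_B\in\mathcal C$, bounded by $2\sqrt r$, and let $0<\delta\le4\sqrt r$. The set*
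$$
\Big\{B^{-1}\sum_ia_i\phi_i:\ a_i\in\mathbb R^K,\ |a_i|^2\le K\Big\}
$$
*has an $L^\infty$ net of radius $\delta$ with log-cardinality at most $CK\delta^{-p}\log(e+K+1/\delta)$. The constant $C$ depends only on $r$.*

*Proof.* Let $\mathcal E=\{B^{-1}\sum c_i\phi_i:\sum c_i^2\le B\}$. We first show that its $L^\infty$ entropy is $O(\delta^{-p}\log(e+1/\delta))$. It suffices to treat $\delta\le1$ and bounded, convex, 1-Lipschitz $\phi_i$.

Choose subgradients $\nabla\phi_i(z)$ and put $G=B^{-1}\sum_i\nabla\phi_i$. We use a version of Dudley's partition for convex bodies [6]. Let $\tau=\delta^{2/(r+3)}$. Divide the bounded range of $z\mapsto z+G(z)$ into $O(\tau^{-r})$ sets of diameter at most $\tau$, and call their preimages cells. Since $G$ is monotone, points $z,z'$ of one cell satisfy
$$
|z-z'|^2+|G(z)-G(z')|^2\le\tau^2 .
$$
Fix a point $z'$ in each cell, and on that cell put
$$
e_i(z)=\phi_i(z)-\phi_i(z')-\nabla\phi_i(z')\cdot(z-z').
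$$
By convexity, $0\le e_i\le2\tau$ and
$$
B^{-1}\sum_ie_i(z)\le(G(z)-G(z'))\cdot(z-z')\le\tau^2 .
$$
Hence $B^{-1}\sum_ie_i(z)^2\le2\tau^3$ at **every** $z$.

An element of $\mathcal E$ is thus the sum of two terms. The first is affine on each cell, with bounded coefficients, and has entropy $O(\tau^{-r}\log(e+1/\delta))$. The second has the form $z\mapsto\langle x,y_z\rangle$, where $|x|\le1$ and the fixed vectors $y_z$ satisfy $|y_z|^2\le2\tau^3$.

The dual Sudakov inequality [9, Section 3.3] says that the Euclidean unit ball has entropy at most $C\delta^{-2}(\mathbb E\|Y\|)^2$ at radius $\delta$ in any seminorm, where $Y$ is standard Gaussian. Apply it to $\|x\|=\max_z|\langle x,y_z\rangle|$, with $z$ ranging over a $\delta$-net of $\Omega$ of size $O(\delta^{-r})$. On this net the second term has entropy $O(\tau^3\delta^{-2}\log(e+1/\delta))$. Now $\tau^{-r}=\tau^3\delta^{-2}=\delta^{-p}$. Elements of $\mathcal E$ are 1-Lipschitz, so closeness on the net implies closeness on $\Omega$. This proves the claim for $\mathcal E$.

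For a general tuple, coordinate $k$ lies in $R_k\mathcal E$ for some positive integers $R_k$ with $\sum_kR_k^2\le4K$. Recording these integers takes $O(K\log(2K))$ bits. Since $p\le2$, we have $\sum_k(R_k/\delta)^p\le4K\delta^{-p}$, and the lemma follows. ∎

*Proof of Theorem 3.4.* Let $j=1$. Lemma 3.5 gives $\|H\sigma(u_i)\|_2^2\lesssim\rho^3$. Independent sampling in (3.6) therefore approximates $Hf$ within $\eta$ by an average of $O(1+\rho^3\eta^{-2})$ terms. Each term has boundedly many bounded parameters, and $\Pi f$ has $O(\rho^{-r})$ of them. Round the parameters and take $\rho\asymp\eta^{2/(r+3)}$.

Now let $r\ge3$. Call a tuple *$(\eta,\delta)$-small* if it equals $e+e'$ with $\|e\|_2\le\eta$ and $\|e'\|_\infty\le\delta$. Let $E_j(K;\eta,\delta)$ be the logarithm of the least number of pieces in a partition of $\mathcal U_j^K$ such that differences within each piece are $(\eta,\delta)$-small. We prove by induction on $j$ that, for all $K\ge1$ and $\eta,\delta>0$,
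$$
E_j(K;\eta,\delta)\le C_j\ell^{C_j}\big(K\delta^{-p}+K^{1-q/2}\eta^{-q}\big),\qquad\ell=\log(e+K+\eta^{-1}+\delta^{-1}), \tag{3.7}
$$
with $C_j$ independent of $K$. Taking $\delta=\eta$ then proves the theorem.

If $\eta\ge4\sqrt r$ or $\delta\ge4\sqrt r$, the left side is zero, so assume that both are smaller. For $j=0$, rounding the affine coefficients gives the bound $CK\ell$, which suffices.

Assume (3.7) for $j$. We assign a code to each $f\in\mathcal U_{j+1}^K$.

*Step 1: low frequencies.* Choose $1/\rho=\lceil(K\eta^2)^{-q/(2r)}\rceil$. By (2.1),
$$
K\rho^{-r}\lesssim K+K^{1-q/2}\eta^{-q},\qquad\eta^{-2}\rho^{4-2p}\le K^{1-q/2}\eta^{-q}. \tag{3.8}
$$
Record $\Pi f$ to uniform accuracy $\delta$, using $O(K\rho^{-r}\ell)$ bits.

*Step 2: sampling.* Let $J\ge0$ be the least integer with $2^J\ge\eta^{-2}$, so that $J\lesssim\ell$. For a list $\mathcal S_l$ of $2^l$ indices from (3.6), write
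$$
F_l=2^{-l}\sum_{i\in\mathcal S_l}a_iH\sigma(u_i).
$$
The summands are bounded in $L^2$ independently of $K$. Independent sampling from $(\lambda_i)$ therefore provides a list $\mathcal S_J$ with $\|Hf-F_J\|_2\lesssim\eta$. We perform Steps 3 and 4 for $l=J,J-1,\dots,0$.

*Step 3: describing a list.* Given $\mathcal S_l$, put
$$
B=2^l,\qquad t=\eta\sqrt B,\qquad\delta_l=\max\{t,\ t^2/\rho^2\}.
$$
Fix an optimal partition for $E_j(B;t,\delta_l)$ and a representative in each piece. Record the representative $\tilde u\in\mathcal U_j^B$ of $(u_i)_{i\in\mathcal S_l}$. We claim that the $B$-tuple $e_i=H(\sigma(u_i)-\sigma(\tilde u_i))$ satisfies
$$
\|e\|_2\lesssim t. \tag{3.9}
$$
Smallness is preserved under pointwise domination, $\sigma$ is 1-Lipschitz, and $H$ is bounded. Hence $e$ is $(Ct,C\delta_l)$-small. This proves (3.9) if $\delta_l=t$. Otherwise, pair $e$ with its two parts and use $\|e\|_1\lesssim\rho^2$ from Lemma 3.5:
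$$
\|e\|_2^2\le Ct\|e\|_2+C\delta_l\|e\|_1\le Ct\|e\|_2+Ct^2 .
$$
This again gives (3.9).

*Step 4: halving.* If $l\ge1$, pair up the entries of $\mathcal S_l$ and keep one entry of each pair, independently and uniformly, to form $\mathcal S_{l-1}$. Then
$$
F_l-F_{l-1}=B^{-1}\sum_{i\in\mathcal S_l}\omega_ia_iH\sigma(u_i),
$$
where $\omega_i=-1$ for kept entries and $\omega_i=1$ for the others. The tuple $\tilde u$ was chosen before these signs, so
$$
\mathbb E\Big\|B^{-1}\sum_i\omega_ia_ie_i\Big\|_2^2\le2B^{-1}\|e\|_2^2\lesssim\eta^2 .
$$
Fix signs for which this bound holds. With $G_l=B^{-1}\sum_i\omega_ia_i\sigma(\tilde u_i)$, we get
$$
\|F_l-F_{l-1}-HG_l\|_2\lesssim\eta .
$$
For $l=0$ the same bound follows from (3.9), with $F_{-1}=0$ and the single sign equal to $1$. Given $\tilde u$, Lemma 3.6 lets us record $G_l$ to uniform accuracy $\delta$ with $O(K\delta^{-p}\ell)$ bits.

*Step 5: counting.* By telescoping, $\|f-\Pi f-\sum_lHG_l\|_2\lesssim\ell\eta$. Two tuples with the same code therefore have a $(C\ell\eta,C\ell\delta)$-small difference.

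It remains to count the bits of Step 3. By the induction hypothesis, level $l$ needs at most
$$
C\ell^{C_j}\big(B\delta_l^{-p}+B^{1-q/2}t^{-q}\big)
$$
bits. Since $1\le p\le2$, the quantity $t^2\delta_l^{-p}$ is largest at $t=\rho^2$. Thus (3.8) gives
$$
B\delta_l^{-p}=\eta^{-2}t^2\delta_l^{-p}\le\eta^{-2}\rho^{4-2p}\le K^{1-q/2}\eta^{-q}.
$$
Since $1\le q\le2$, we also have
$$
B^{1-q/2}t^{-q}=B^{1-q}\eta^{-q}\le K^{1-q/2}\eta^{-q}.
$$
There are $O(\ell)$ levels, so the whole code has length at most $C\ell^{C}(K\delta^{-p}+K^{1-q/2}\eta^{-q})$. Dividing $\eta$ and $\delta$ by a sufficiently large multiple of $\ell$ proves (3.7) for $j+1$. ∎

**Remark 3.7 (Sharpness of the entropy exponent).** By the Varshamov–Gilbert bound, there are $\exp(cN^r)$ step functions of resolution $N$ with values $\pm1$ whose pairwise $L^1$ distances are at least $1/4$. Apply (3.2) with a large constant $\lambda$ and $M\asymp N^{4/(r+3)}$. The approximating networks remain separated and have cost $O(N^{r/q}\log^{r/2}N)$. After rescaling and padding the depth, this shows that $q$ in Theorem 3.4 cannot be lowered for any $j\ge2$.

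### 3.4. Lower bounds on the budget

*Proof of the lower bounds in Theorem 3.1.* Suppose that cost $P$ suffices for accuracy $\varepsilon$ on all targets.

We first show that $P\gtrsim1/\varepsilon$, by the isoperimetric obstruction used in [18]. Let $\nu$ put mass $1/2$ at each of $0$ and $(1,0,\dots,0)$, and let $g_1$ be the first coordinate of its generator. For $\varepsilon\le1/12$, an optimal coupling and Markov's inequality give
$$
\pi(g_1\le\tfrac13)\ge\tfrac14,\qquad\pi(g_1\ge\tfrac23)\ge\tfrac14,\qquad\pi(\tfrac13<g_1<\tfrac23)\le3\varepsilon .
$$
Let $\psi$ be $g_1$ clipped to $[1/3,2/3]$. Both sources satisfy the $L^1$ Poincaré inequality, so
$$
\tfrac1{12}\le\mathbb E|\psi-\mathbb E\psi|\lesssim\mathbb E|\nabla\psi|\le3P\varepsilon .
$$

For the main bound we may assume $1\le P\le\varepsilon^{-3d}$. Choose $k^d$ pairs of points in $[0,1]^d$ such that all $2k^d$ points are at least $1/(2k)$ apart. Selecting one point from each pair defines a uniform distribution on $k^d$ points. The Varshamov–Gilbert bound supplies $2^{k^d/8}$ selections that differ pairwise in at least $k^d/8$ places. The corresponding distributions are at distance at least $1/(16k)$. Take $k=\lfloor1/(80\varepsilon)\rfloor$, so that this distance is at least $5\varepsilon$.

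Choose a generator $g$ for each of these targets. By (2.2), $(g\circ A)_\#\pi_0$ is within $2\varepsilon$ of its target. Two distinct generators therefore satisfy
$$
\varepsilon\le\int|g\circ A-g'\circ A|\,d\pi_0\lesssim R^r\|g\circ A-g'\circ A\|_2 .
$$
Each $g\circ A$ has cost at most $2RP$ and takes some value within distance $1$ of $[0,1]^d$. Normalizing its hidden layers shows that $(g\circ A)/(CRP)\in\mathcal U_{D-1}^d$.

Thus $\mathcal U_{D-1}^d$ contains $\exp(c\varepsilon^{-d})$ elements with pairwise distances $\gtrsim\varepsilon/(R^{r+1}P)$. Theorem 3.4 gives
$$
\varepsilon^{-d}=\widetilde O\big((P/\varepsilon)^p\big)\quad(D=2),\qquad\varepsilon^{-d}=\widetilde O\big((P/\varepsilon)^q\big)\quad(D\ge3,\ r\ge3).
$$
Up to logarithmic factors, $P$ is therefore at least $\varepsilon^{1-d/p}$ and $\varepsilon^{1-d/q}$, respectively. With (2.3), this completes the proof of Theorem 3.1. ∎

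### 3.5. The generalization error bound for Wasserstein GANs

The term $Lm^{-1/r}$ in [7] might suggest that the gain from a large $r$ is lost in training. A standard complexity estimate shows that it is not.

Let $\hat\pi^m$ and $\hat\nu^n$ be the empirical distributions of $m\ge2$ independent latent samples and $n$ independent data points. Let $\overline{\mathcal G}_D(\Gamma)$ be $\mathcal G_D(\Gamma)$ with each output coordinate clipped to $[0,1]$.

**Corollary 3.8 (WGANs with weight decay and 1-Lipschitz discriminators).** *Let $d\ge3$, $\Gamma>\Gamma_D(\varepsilon)$ and $P=(\Gamma/D)^{D/2}\ge1$. If $\hat g$ minimizes $\mathrm{Wass}_1(g_\#\hat\pi^m,\hat\nu^n)$ over $\overline{\mathcal G}_D(\Gamma)$ up to an error $\varepsilon$, then*
$$
\mathbb E\,\mathrm{Wass}_1(\hat g_\#\pi,\nu)\lesssim\varepsilon+n^{-1/d}+m^{-1/d}+P\,m^{-1/2}\log^2m .
$$

*Proof.* Clipping does not increase the distance to $\nu$. As in [7], the triangle inequality bounds the error by
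$$
2\varepsilon+2\,\mathrm{Wass}_1(\nu,\hat\nu^n)+2\sup_g\mathrm{Wass}_1(g_\#\pi,g_\#\hat\pi^m).
$$
The middle term has expectation $O(n^{-1/d})$.

For the last term, symmetrize and condition on the latent sample. Put $R_m=1+\max_i|Z_i|$ and rescale $[-R_m,R_m]^r$ to $\Omega$. Each output coordinate is then the clipping of an element of $4R_mP\,\mathcal U^1_{D-1}$. By (3.6) with $K=1$ and the contraction inequality, $\mathcal U^1_{D-1}$ has empirical Gaussian complexity $O(m^{-1/2})$. Sudakov's inequality bounds the empirical $L^2$ entropy of the generators at radius $\eta$ by $C(R_mP/\eta)^2$.

The 1-Lipschitz functions on $[0,1]^d$ that vanish at $0$ have uniform entropy $O(\eta^{-d})$, and the two entropies add under composition. Dudley's integral, truncated at $m^{-1/d}$, gives $C(m^{-1/d}+R_mPm^{-1/2}\log m)$. Finally, $\mathbb ER_m\lesssim\log m$. ∎

For $d\ge5$ and $r\ge3$, take $\varepsilon=n^{-1/d}$ and the budget of Theorem 3.1. The error is then $O(n^{-1/d})$ once $m$ reaches, up to logarithms, $n^{1+3/r}$ for $D=2$ or $n^{1+12/(r(r+3))}$ for $D\ge3$.

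## 4. Conclusion

We determined, up to logarithmic factors, the weight decay budget that a ReLU generator needs to approximate arbitrary distributions. For $d\ge5$, each additional latent dimension lowers the exponent of this budget and the exponent of a sufficient number of latent samples. Depth beyond two hidden layers leaves the entropy exponent unchanged.

The results hold for fixed $d,r,D$ as $\varepsilon\to0$. They allow arbitrary width and do not address optimization. We have not proved matching bounds for $D=2$ with $d(r+3)<5r$, or for $D\ge3$ with $r\le2$, although the constructions of Section 3.2 apply there. It also remains open whether letting $r$ grow with $1/\varepsilon$ can beat the limiting exponent $(d-2)/D$ for $d\ge5$.
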